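# Efficient Estimation under Arbitrarily Many Missing Patterns via Balancing Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Pattern graphs identify the full-data distribution when missingness is non-monotone and not at random. Existing efficiency theory for them keeps the graph fixed, although the number of patterns can be exponential in the number of variables. We construct balancing weights with a finite-sample error bound whose constants do not depend on the size or depth of the graph. Let $\mu$ be the sum of the approximation exponents of the weight and regression functions. Under an overlap condition, the weighted estimator is efficient for any number of patterns if the parents of each pattern together have an expected number of observations of larger order than $N^{1/(2\mu)}$. A lower bound shows that this threshold is exact. With no condition on the pattern frequencies, we also determine how many patterns are allowed. The answer is $o(N^{1-1/(2\mu)})$ when both exponents are below $1/2$, and $\sqrt N$, up to logarithmic factors, when both are at least $1/2$.

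## 1 Introduction

A data set with $d$ variables can show up to $2^d$ missing patterns, and many of them may occur only once or twice. For such non-monotone data, the missing at random assumption of Rubin (1976) is hard to justify, and pattern mixture restrictions (Little, 1993) are a common alternative. Chen (2022) organized a large family of these restrictions into pattern graphs, in which each pattern borrows the distribution of its missing variables from its parents, and derived the efficient influence function.

Weighting is convenient in this setting because one set of weights serves every analysis. Dong, Wong and Chan (2025) proposed sequential balancing weights for pattern graphs. Their main result, Theorem 4.3, states that the weighted estimating equations give an efficient estimator. It concerns one fixed graph, so every pattern has a number of observations proportional to the sample size $N$. It also requires the odds and the regressions to be approximable by $K$ basis functions at rates $K^{-\mu_1}$ and $K^{-\mu_2}$, with both exponents above $1/2$. The later parametric theory of Cho, Kim and Berg (2026) also fixes the graph.

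Two other lines of work are close to our question. With one missing pattern and Hölder classes, higher-order influence functions attain efficiency when $\mu_1+\mu_2>1/2$ (Robins et al., 2008; Liu et al., 2017), and this exponent cannot be lowered (Robins et al., 2009). Robins et al. (2016) treat a fixed number of monotone patterns. Zeng et al. (2024) allow a growing number $M$ of strata, with one missingness step and no continuous covariates. They place the nonparametric part of the minimax error between $M/(N\log N)$ and $M/N$. Neither line covers a growing collection of nonparametric problems whose errors pass through a graph.

In this paper, the graph may change with $N$. Write $\mu=\mu_1+\mu_2$ and let $M$ be the number of patterns. We prove three results.

1. The proposed weights obey a finite-sample bound with constants free of $M$, $d$ and the depth of the graph (Theorem 4.3).
2. The estimator is efficient if every parent set has an expected number of observations of larger order than $N^{1/(2\mu)}$. Here $M$ may exceed $N$. Alternatively, it is efficient under a bound on $M$ alone, however rare some parent sets are (Theorem 4.5).
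3. No estimator can weaken the first condition. The bound on $M$ is exact when $\mu_1,\mu_2<1/2$, and exact up to logarithmic factors when $\mu_1,\mu_2\ge1/2$ (Theorem 4.6).

In particular, for the exponents assumed by Dong et al. (2025), a fixed number of patterns can be replaced by $o(\sqrt N/\log N)$ patterns.

Several ingredients are known. We use double cross-fitting (Newey and Robins, 2018) and stochastic approximation with a growing basis (Zhang and Simon, 2022). The updates have the form of temporal-difference learning for values and density ratios (Sutton, 1988; Hallak and Mannor, 2017). Their analysis uses contraction in a weighted norm (Tsitsiklis and Van Roy, 1997) and a bias–variance splitting (Bach and Moulines, 2013). Related ideas are the composition of updates over distinct observations (Chernozhukov and Shi, 2026) and recursive reweighting (Li and Jiang, 2026). The lower bounds adapt the constructions of Robins et al. (2009), Wu and Yang (2016) and Zeng et al. (2024). The new step is a family of norms in all of which the graph acts as a contraction. Choosing the norm separately for each observation removes the dependence on $M$.

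## 2 Missing data assumptions

### 2.1 Preliminaries

Let $L\in\mathbb R^d$ be the full data and let $R\in\{0,1\}^d$ indicate its observed entries. We observe $N$ independent copies of $Z=(R,L^{[R]})$. Let $\mathcal R$ be the set of patterns with positive probability, $M=|\mathcal R|$, and $1_d$ the complete pattern. The parameter $\theta_0\in\mathbb R^q$ solves $\mathbb E\psi_\theta(L)=0$. The dimension $q$ is fixed. Everything else may depend on $N$.

Fix a set $\mathcal T\subset\mathcal R$, containing $1_d$, of patterns in which all arguments of $\psi_\theta$ are observed. Put $\mathcal N=\mathcal R\setminus\mathcal T$ and $T=\mathbf 1(R\in\mathcal T)$. We weight the observations with $T=1$. Taking $\mathcal T=\{1_d\}$ gives complete-case weighting. A larger set is useful when some variables are only auxiliary.

### 2.2 Regular pattern graphs

A regular pattern graph is a directed graph on $\mathcal R$ in which only $1_d$ has no parent, and an edge $s\to r$ is allowed only if $s$ observes a strict superset of the variables observed by $r$. It encodes the restrictions
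$$
p(l^{[\bar r]}\mid l^{[r]},R=r)=p(l^{[\bar r]}\mid l^{[r]},R\in\mathsf{Pa}(r)).\tag{2.1}
$$
We call the event $\{R\in\mathsf{Pa}(r)\}$ the *pool* of $r$. For $r\in\mathcal N$, define
$$
I_r=\mathbf 1(R=r),\quad J_r=\mathbf 1\{R\in\mathsf{Pa}(r)\},\quad p_r=\mathbb EJ_r,\quad O_r=\frac{P(I_r=1\mid L^{[r]})}{P(J_r=1\mid L^{[r]})}.
$$
The smallest expected pool size is $m_N=N\min_{r\in\mathcal N}p_r$.

Let $\mathsf{Ch}(s)$ be the set of children of $s$ in $\mathcal N$. Starting from the patterns without children, define
$$
w_s=1+\sum_{r\in\mathsf{Ch}(s)}b_r,\qquad b_r=O_rw_r.\tag{2.2}
$$
Then $b_r$ is a function of $L^{[r]}$. Write $w=w_R$. For a scalar function $\psi$ that is observed when $T=1$, let $u_r=\mathbb E(\psi\mid L^{[r]},J_r=1)$.

A *family* is a collection $x=(x_r)_{r\in\mathcal N}$ in which $x_r$ is a function of $L^{[r]}$ with $\|x_r\|_r^2=\mathbb E(J_rx_r^2)<\infty$. Sums over $r$ run over $\mathcal N$. Put
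$$
x_R=\sum_rI_rx_r,\qquad Sx=\sum_rJ_rx_r.
$$
Thus $w=1+Sb$, and (2.1) gives $U:=\mathbb E(\psi\mid Z)=T\psi+u_R$. The imbalance and the regression residual are
$$
e_r^b(Z;x)=I_r(1+Sx)-J_rx_r,\qquad e_r^u(Z;y)=J_r(T\psi+y_R-y_r).
$$
By the definitions of $O_r$ and $u_r$, every family $g$ satisfies
$$
\mathbb E\{e_r^b(Z;b)g_r\}=0,\qquad \mathbb E\{e_r^u(Z;u)g_r\}=0.\tag{2.3}
$$
The augmented estimating function has two equivalent forms,
$$
\varphi(Z;x,y)=T\psi+y_R+\sum_rx_re_r^u(Z;y)=T\psi\,(1+Sx)+\sum_ry_re_r^b(Z;x).\tag{2.4}
$$
Taking expectations at $(b,u)$ gives $\mathbb E\psi=\mathbb E\varphi(Z;b,u)=\mathbb E(Tw\psi)$.

### 2.3 Overlap in large pattern graphs

Choose constants $\bar O_r\ge\sup O_r$. Let $\bar w_s$ and $\bar b_r$ be the numbers obtained from (2.2) with $\bar O_r$ in place of $O_r$. Our overlap condition is that all $\bar w_s$ are bounded by a constant $W$. It implies
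$$
\bar b_r\le W,\qquad \sum_r\bar b_rp_r=\mathbb E(\bar w_R-1)\le W.\tag{2.5}
$$

For a fixed graph, the condition says only that the odds are bounded above. It also holds in large graphs. If $1_d$ is the only parent of each pattern, it reads $1+\sum_r\bar O_r\le W$. As a second example, take all $2^d$ patterns and let the parents of $r$ be the patterns with one more observed variable. If $O_r\le A/(jd)$ whenever $r$ has $j$ missing entries, then $W=e^A$ works, although the graph has depth $d$.

## 3 The proposed method

### 3.1 Drawbacks of exact balancing

Exact balance is too strong a requirement for a rare pattern. Suppose that pattern $r$ occurs once, with value $x_0$ of a continuous variable $X$, and that the basis spans $1,X,X^2$. Positive weights $\hat Q_i^r$ on the complete cases that reproduce the moments of pattern $r$ must satisfy $\sum_i\hat Q_i^r(X_i-x_0)^2=0$. This is almost surely impossible. We therefore correct the imbalance in small steps, and rely on the errors of different patterns averaging out.

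### 3.2 Sequential estimation by incremental balancing

Let $\mathcal K=\{0,1,2,4,\dots\}$. For each $r$ and each nonzero $K\in\mathcal K$, let $\Phi_{r,K}$ be a vector of basis functions of $L^{[r]}$. Denote its span by $\mathcal V_r(K)$, and put $\mathcal V_r(0)=\{0\}$.

The method has one tuning parameter $\epsilon\in(0,1/2]$. Given preliminary values $\hat p_r\in[0,1]$, define, for $t\ge1$,
$$
\tau_t=\epsilon^32^{\lfloor\log_2t\rfloor},\qquad K_{r,t}=\max\{K\in\mathcal K:K\le\tau_t\hat p_r\}.
$$
With $K=K_{r,t}$, let $\Gamma_{r,t}(l,l')=K^{-1}\Phi_{r,K}(l)^\top\Phi_{r,K}(l')$, and let $\Gamma_{r,t}=0$ if $K=0$. On a list of observations $Z_1,\dots,Z_n$, consider the recursions
$$
\hat b_{r,t}=\hat b_{r,t-1}+\epsilon^2\,\Gamma_{r,t}(\cdot,L_t^{[r]})\,e_r^b(Z_t;\hat b_{t-1}),\qquad \hat b_0=\tilde b,\tag{3.1}
$$
$$
\hat u_{r,t}=\hat u_{r,t-1}+\epsilon^2\,\Gamma_{r,t}(\cdot,L_t^{[r]})\,e_r^u(Z_t;\hat u_{t-1}),\qquad \hat u_0=0.\tag{3.2}
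$$
An update vanishes unless $I_r+J_r=1$, so it uses only observed variables. The starting value is $\tilde b=0$ unless stated otherwise. Recursion (3.2) is needed only for the analysis.

**Algorithm 1.**

- **Step 1.** Form three folds of size $n=\lfloor(1-\epsilon)N/3\rfloor$. The remaining observations are the pilot sample. Let $\hat p_r$ be the relative frequency of the pool of $r$ in the pilot sample if its count is at least $32\log N$. Otherwise put $\hat p_r=0$.
- **Step 2.** Run (3.1) on the first fold, and call the result $\hat b$.
- **Step 3.** Give each observation of the third fold the base weight $1+S\hat b$. Record the remaining imbalance as signed measures $\nu_r$, with mass $e_r^b(Z_i;\hat b)$ at $L_i^{[r]}$ for each $i$ in that fold.
- **Step 4.** Visit the second fold in the order $t=n,\dots,1$. At $Z_t$, compute
$$
c_r=\epsilon^2J_r\int\Gamma_{r,t}(l,L_t^{[r]})\,\nu_r(dl),\qquad c=\sum_rc_r.
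$$
Give $Z_t$ the correction $c$. For each $r$, add mass $I_rc-c_r$ at $L_t^{[r]}$ to $\nu_r$.
- **Step 5.** Repeat Steps 2–4 for the other two cyclic orders of the folds. Let $\hat w_i$ be the base weight of observation $i$ plus its correction.
- **Output.** A minimizer $\hat\theta_N$ over $\Theta$ of $|\hat{\mathbb P}\psi_\theta|$, where $\hat{\mathbb P}\psi=(3n)^{-1}\sum_iT_i\hat w_i\psi(L_i)$ and the sum is over the three folds.

The weights do not depend on $\psi$. If $\tilde b=0$ and a pattern $r$ does not occur in the folds, then $\hat b_r$, $\nu_r$ and $c_r$ stay zero. Hence at most $N$ patterns enter the computation.

Appendix A shows that, for every $\psi$, the quantity $\hat{\mathbb P}\psi$ is the average over the three cyclic orders of
$$
\frac1n\sum_{i\in\text{third fold}}\varphi(Z_i;\hat b,\hat u),\tag{3.3}
$$
where $\hat u$ is the result of (3.2) on the second fold.

## 4 Asymptotic properties

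We first discuss the efficiency bound. We then give the finite-sample bound, the efficiency theorem and the lower bounds.

**Assumption 4.1.** There are constants $W,\kappa,B\ge1$ and $\beta,\mu_1,\mu_2\ge0$ such that the following hold for all $r\in\mathcal N$ and $K\in\mathcal K$.

- **A:** Restriction (2.1) holds, and $\bar w_s\le W$ for all $s\in\mathcal R$.
- **B:** The spaces $\mathcal V_r(K)$ increase with $K$. For $K\ge1$, $\sup|\Phi_{r,K}|^2\le\kappa K$, and the eigenvalues of $\mathbb E(\Phi_{r,K}\Phi_{r,K}^\top\mid J_r=1)$ lie in $[1/\kappa,\kappa]$.
- **C:** Some $v\in\mathcal V_r(K)$ satisfies $|b_r-\tilde b_r-v|\le B\bar b_r$ and $\|b_r-\tilde b_r-v\|_r\le\beta\bar b_r\sqrt{p_r}\,(1+K)^{-\mu_1}$.
- **D:** Some $v\in\mathcal V_r(K)$ satisfies $\|u_r-v\|_r\le B\sqrt{p_r}\,(1+K)^{-\mu_2}$. Also, $\mathbb E\psi^2<\infty$ and $\operatorname{var}(\psi\mid L^{[r]},J_r=1)\le B^2$.

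Part B is the usual condition on a series basis. Parts C and D ask for the usual approximation rates, and uniform approximation at these rates is sufficient. For example, suppose that the odds depend on $d_0$ always observed covariates in a cube, and let $\bar O_r$ be the norm of $O_r$ in a Hölder algebra of order $s$. By (2.2), $b_r$ has norm at most $\bar b_r$. Part C then holds for dyadic piecewise polynomials with $\mu_1=s/d_0$, whatever the graph. No density is assumed to be smooth.

Define
$$
F=\varphi(Z;b,u)-\mathbb E\psi=Tw\psi+\sum_r(I_r-J_rO_r)w_ru_r-\mathbb E\psi.
$$
This is the efficient influence function of Chen (2022), with the sums over paths collected in $w_r$. The factor $w_r$ is present in the derivation in Appendix C of Dong et al. (2025), although the statement of their Theorem 4.2 omits it. The next result shows that the expansion behind the efficiency bound is uniform over graphs.

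**Theorem 4.2.** *Suppose that Assumption 4.1.A holds. Let $h(Z)$ have mean zero, with $|h|\le1$. Let $\mathbb E_t\psi$ be the mean identified by the graph from the observed-data law $(1+th)\,dP$. For $|t|\le1/(6W)$,*
$$
|\mathbb E_t\psi-\mathbb E\psi-t\,\mathbb E(Fh)|\le12W^2t^2\,\mathbb E|\psi|.
$$

The usual least favourable submodels therefore remain available as the graph grows. Let $F_{\theta_0}$ be $F$ computed for each coordinate of $\psi_{\theta_0}$, let $V_{\theta_0}=\mathbb E(F_{\theta_0}F_{\theta_0}^\top)$, and let $D_{\theta_0}$ be the derivative of $\mathbb E\psi_\theta$ at $\theta_0$. We call an estimator *efficient* if
$$
\sqrt N(\hat\theta_N-\theta_0)=-\frac1{\sqrt N}\sum_{i=1}^ND_{\theta_0}^{-1}F_{\theta_0}(Z_i)+o_p(1).\tag{4.1}
$$

The approximation errors are measured by $\delta_1=\beta\Delta(\mu_1)$ and $\delta_2=\Delta(\mu_2)$, where
$$
\Delta(a)^2=\sum_r\bar b_rp_r(1+K_{r,n})^{-2a}+\max_rp_r(1+K_{r,n})^{-2a}.
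$$

**Theorem 4.3.** *Treat $\tilde b$ and the $\hat p_r$ as fixed. Suppose that Assumption 4.1 holds and that each $\hat p_r$ is zero or lies in $[p_r/2,2p_r]$. There are $C$ and $\epsilon_0>0$, depending only on $W,\kappa,B,\mu_1,\mu_2$, such that for all $n$ and all $\epsilon\le\epsilon_0$,*
$$
n\,\mathbb E\Big\{\hat{\mathbb P}\psi-\mathbb E\psi-\frac1{3n}\sum_iF(Z_i)\Big\}^2\le C\Big(n\delta_1^2\delta_2^2+\frac{\delta_1^2+\delta_2^2}{\epsilon}+\epsilon\Big),\tag{4.2}
$$
$$
\frac1{3n}\,\mathbb E\sum_iT_i\{\hat w_i-w(Z_i)\}^2\le C\Big(\frac{\delta_1^2}{\epsilon}+\epsilon\Big).\tag{4.3}
$$
*The sums are over the three folds.*

To pass to $\hat\theta_N$, we impose standard conditions for Z-estimation.

**Assumption 4.4.** The following hold uniformly in $N$.

- **A:** $\Theta$ is a fixed compact set, and $\theta_0$ stays in a compact subset of its interior. For each $a>0$, $|\mathbb E\psi_\theta|$ is bounded away from zero on $\{|\theta-\theta_0|\ge a\}$.
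- **B:** $\mathbb E\psi_\theta=D_{\theta_0}(\theta-\theta_0)+o(|\theta-\theta_0|)$, and $D_{\theta_0}^{-1}$ is bounded.
- **C:** $|\psi_\theta-\psi_{\theta'}|\le H(L)|\theta-\theta'|$ with $\mathbb EH^2$ bounded, and $|\psi_{\theta_0}|^2$ is uniformly integrable.

**Theorem 4.5.** *Suppose that Assumption 4.4 holds, and that Assumption 4.1 holds for each coordinate of $\psi_{\theta_0}$ with constants independent of $N$. Put $\mu=\mu_1+\mu_2$. Assume one of the following.*

*(i) $\mu_1,\mu_2>0$ and $m_N/N^{1/(2\mu)}\to\infty$. The number of patterns is unrestricted.*

*(ii) $\mu_1,\mu_2>0$ and*
$$
\sqrt N\prod_{j=1}^2\Big\{\Big(\frac MN\Big)^{\mu_j}+\Big(\frac{M\log N}N\Big)^{1/2}\Big\}\to0.
$$
*The pool sizes are unrestricted.*

*(iii) The graph and the law are fixed, and $\mu_2>1/2$. In this case Assumption 4.1.C is not needed, and $\tilde b$ is the pilot estimator described in Appendix D.*

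*Then $\hat\theta_N$ is efficient, provided that $\epsilon=\epsilon_N\to0$ slowly enough. If $D_{\theta_0}^{-1}V_{\theta_0}D_{\theta_0}^{-\top}\to\Sigma$, then $\sqrt N(\hat\theta_N-\theta_0)\overset d\to N(0,\Sigma)$.*

In (i) and (ii), the admissible $\epsilon_N$ depend only on the exponents and on the sequence $m_N$ or $M$. If the stated limit is approached at a polynomial rate, $\epsilon_N=1/\log N$ works, so no constant or exponent needs to be known.

If $1_d$ is among the parents of every pattern and its probability is bounded below, then (i) reduces to $\mu>1/2$. This remains true when most patterns are never observed. Condition (ii) is equivalent to
$$
M=o(N^{1-1/(2\mu)})\ \text{ if }\mu_1,\mu_2<\tfrac12,\qquad M=o(\sqrt N/\log N)\ \text{ if }\mu_1,\mu_2\ge\tfrac12.
$$

Case (iii) is included for comparison with Dong et al. (2025). It covers their setting without their smoothness and entropy conditions on the odds. We do add three side conditions: nested bases, bounded conditional variances, and a Lipschitz estimating function.

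We now show that the thresholds cannot be improved.

**Theorem 4.6.** *Let $\mu_1,\mu_2>0$. For every $k\ge1$ there are a regular pattern graph with $M=2k+1$, a variable $Y\in\{-1,1\}$ and bases with the following properties. Take $\psi_\theta=Y-\theta$, and let $\mathcal T$ consist of the patterns that observe $Y$. Let $\mathcal P_k$ be the set of laws satisfying Assumption 4.1 with $W=7$, $\kappa=B=\beta=2$ and $\tilde b=0$. Below, $c>0$ and $k_0$ depend only on $\mu$.*

*(a) Let $k\le N$ and $m=N/(3k)$. Every estimator has error at least $c(Nm)^{-\mu/(2\mu+1)}$, with probability at least $1/4$, under some law in $\mathcal P_k$ with $m_N=m$. If $m=O(N^{1/(2\mu)})$, no estimator is efficient along every sequence of such laws.*

*(b) Let $k_0\le k\le N/\log N$. Every estimator has error at least $ck/(N\log k)$, with probability at least $1/4$, under some law in $\mathcal P_k$.*

*Part (b) also holds with $\mathcal T=\{1_d\}$, and so does part (a) when $\mu_1\le\mu_2$.*

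By (a), condition (i) is necessary as well as sufficient for uniform efficiency, for every pair of positive exponents. If $m=o(N^{1/(2\mu)})$, even root-$N$ consistency fails. Since $m\asymp N/M$ in (a), condition (ii) is also necessary when $\mu_1,\mu_2<1/2$. By (b), no amount of smoothness gives root-$N$ consistency when $M/(\sqrt N\log N)\to\infty$.

*Remark.* The limit on $M$ alone is not determined when one exponent is below $1/2$ and the other is above it. The constant $W$ is held fixed throughout. Individual weights can be negative, although (4.3) and $w\ge1$ show that the proportion of negative weights vanishes under Theorem 4.5. This paper contains no numerical study.

## Appendix A. Proof of the weighting representation

By the second form in (2.4), $n$ times (3.3) equals
$$
\sum_{i\in\text{third fold}}T_i\{1+S\hat b(Z_i)\}\psi(L_i)+\sum_r\int\hat u_{r,n}\,d\nu_r.
$$
Let $\nu$ and $\nu'$ be the measures before and after Step 4 visits $Z_t$. By (3.2),
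$$
\begin{aligned}
\sum_r\int\hat u_{r,t}\,d\nu_r
&=\sum_r\int\hat u_{r,t-1}\,d\nu_r+\sum_rc_r\,(T\psi+\hat u_{R,t-1}-\hat u_{r,t-1})(Z_t)\\
&=c\,T_t\psi(L_t)+\sum_r\int\hat u_{r,t-1}\,d\nu'_r.
\end{aligned}
$$
Iterate down to $\hat u_0=0$ and average over the cyclic orders. ∎

## Appendix B. Proof of Theorem 4.2

Let $O_r^t$ and $b_r^t$ correspond to the perturbed law, and put $a=3|t|\le1/(2W)$. The odds are multiplied by a ratio of two numbers in $[1-|t|,1+|t|]$, so $|O_r^t-O_r|\le aO_r$.

We claim that $|b_r^t-b_r|\le2Wa\bar b_r$. If this holds for the children of $r$, then
$$
|b_r^t-b_r|\le a\bar b_r+(1+a)\bar O_r\,2Wa(\bar w_r-1)\le\{a+2Wa(1+a)(1-1/W)\}\bar b_r\le2Wa\bar b_r.
$$
The claim follows by induction.

Apply (2.3) and (2.4) under the perturbed law. They give
$$
\mathbb E_t\psi=\mathbb E_t\varphi(Z;b^t,u)=\mathbb E\psi+t\,\mathbb E(Fh)+\mathbb E_t\sum_r(b_r^t-b_r)e_r^u(Z;u).
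$$
The last sum has mean zero under $P$. Its perturbed mean is therefore at most $6Wt^2\,\mathbb E\sum_rJ_r\bar b_r|U-u_r|$ in absolute value. Conditional Jensen's inequality bounds this by $12W^2t^2\,\mathbb E|\psi|$. ∎

## Appendix C. Proof of Theorem 4.3

**Proof sketch.** Each recursion error is split into a part caused by the starting value and a part caused by noise. The first is as small as the approximation error. The second has variance of order $1/(\epsilon n)$ in every direction. These facts are proved in Appendix F. Here we combine them, using the independence of the folds.

**Notation.** Constants $c,C$ depend only on $W,\kappa,B,\mu_1,\mu_2$. For families $x,y$ and positive numbers $\lambda=(\lambda_r)$, put
$$
\langle x,y\rangle=\sum_r\mathbb E(J_rx_ry_r),\qquad\|x\|_\lambda^2=\sum_r\lambda_r\|x_r\|_r^2.
$$
The norms $\|\cdot\|_\lambda$ and $\|\cdot\|_{1/\lambda}$ are dual under this pairing. Define the convex set
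$$
\mathcal W=\{2\bar b+\pi:\ \pi\text{ is a probability vector on }\mathcal N\}.
$$
Let $\xi_r^b=e_r^b(Z;b)$ and $\xi_r^u=e_r^u(Z;u)$, and let
$$
a_r^b(Z;x)=J_rx_r-I_rSx,\qquad a_r^u(Z;y)=J_r(y_r-y_R).
$$
Then
$$
\mathcal A_Z(x,y):=\sum_ry_ra_r^b(Z;x)=\sum_rx_ra_r^u(Z;y)=\sum_rJ_rx_ry_r-y_RSx.\tag{C.1}
$$
Write $\mathcal A(x,y)$ for the mean of (C.1) over $Z$.

**Proof.** It suffices to treat one cyclic order. The errors $x=\hat b-b$ and $y=\hat u-u$ are independent of each other and of the third fold. Lemma F.3 gives decompositions $x=x^{(0)}+x^{(1)}$ and $y=y^{(0)}+y^{(1)}$.

For each $r$, some $\omega\in\mathcal W$ has $\omega_r\ge1$. So (F.7) gives $\mathbb E\,y_r^{(1)}(l)^2\le C\epsilon^2$ for all $r$ and $l$. Since $\sum_r\omega_rp_r\le2W$ by Lemma F.1(a), Lemma F.3(a) now gives
$$
\mathbb E\|y\|_\omega^2\le C(\delta_2^2+\epsilon^2)\qquad(\omega\in\mathcal W).\tag{C.2}
$$

By (2.4),
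$$
G:=\varphi(Z;\hat b,\hat u)-\varphi(Z;b,u)=\sum_rx_r\xi_r^u+\sum_ry_r\xi_r^b-\mathcal A_Z(x,y).
$$
Given $(x,y)$, the mean of $G$ is $-\mathcal A(x,y)$. We must therefore bound $n\,\mathbb E\mathcal A(x,y)^2+\mathbb EG^2$.

*The conditional mean.* For a fixed family $g$, Lemmas F.1(a) and F.3 give
$$
\mathbb E\mathcal A(g,y)^2\le C\{\delta_2^2+(\epsilon n)^{-1}\}\|g\|_{1/\omega}^2\qquad(\omega\in\mathcal W).
$$
The left side is a quadratic form in $g$, so Lemma F.3(a) bounds its mean at $g=x^{(0)}$. For $x^{(1)}$, condition on $y$ and use (F.6) and (C.2). Together these give
$$
\mathbb E\mathcal A(x,y)^2\le C\delta_1^2\Big(\delta_2^2+\frac1{\epsilon n}\Big)+\frac C{\epsilon n}(\delta_2^2+\epsilon^2).\tag{C.3}
$$

*The linear terms of $G$.* Lemma F.1(c) and (C.2) give $\mathbb E(\sum_ry_r\xi_r^b)^2\le C(\delta_2^2+\epsilon^2)$. Lemmas F.1(c) and F.3(a) give $\mathbb E(\sum_rx_r^{(0)}\xi_r^u)^2\le C\delta_1^2$. Conditioning on $Z$ and using (F.7),
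$$
\mathbb E\Big(\sum_rx_r^{(1)}\xi_r^u\Big)^2\le C\epsilon^2\,\mathbb E\sum_r\omega_r(\xi_r^u)^2\le C\epsilon^2.
$$

*The bilinear term of $G$.* Write $x=x^{(1)}+\rho_n+v$, where $\rho_n$ is the approximation residual in (F.3). Then $|\rho_{n,r}|\le B\bar b_r$, and $v=x^{(0)}-\rho_n$ belongs to $\mathcal V_n=\prod_r\mathcal V_r(K_{r,n})$.

By (F.7) and Lemma F.1(b), $\mathbb E\mathcal A_Z(x^{(1)},y)^2\le C\epsilon^2\,\mathbb E\|y\|_\omega^2$. By Cauchy–Schwarz,
$$
\mathcal A_Z(\rho_n,y)^2\le2WB^2\sum_r\omega_ra_r^u(Z;y)^2,
$$
and the right side has mean at most $C\,\mathbb E\|y\|_\omega^2$.

It remains to treat $v$. For fixed $g\in\mathcal V_n$, (F.2) gives
$$
\mathcal A_Z(g,y^{(0)})^2\le C\tau_n\|g\|_{1/\omega}^2\sum_r\omega_ra_r^u(Z;y^{(0)})^2.
$$
Also, (F.7) and Lemma F.1(b) give
$$
\mathbb E\mathcal A_Z(g,y^{(1)})^2\le C\epsilon^2\,\mathbb E\inf_{\omega'\in\mathcal W}\sum_r\frac{a_r^b(Z;g)^2}{\omega'_r}\le C\epsilon^2\|g\|_{1/\omega}^2.
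$$
Hence $\mathbb E\mathcal A_Z(g,y)^2\le C(n\delta_2^2+\epsilon^2)\|g\|_{1/\omega}^2$ for every $\omega\in\mathcal W$. Extend this quadratic form to all families by first projecting each component orthogonally onto $\mathcal V_r(K_{r,n})$. The bound is preserved. Lemma F.3(a) and (F.3) then give $\mathbb E\mathcal A_Z(v,y)^2\le C\delta_1^2(n\delta_2^2+\epsilon^2)$.

We have shown that $\mathbb EG^2\le C(n\delta_1^2\delta_2^2+\delta_1^2+\delta_2^2+\epsilon^2)$. Together with (C.3), this proves (4.2).

For (4.3), attach an independent random sign $\zeta_i$ to each observation, and apply the same argument with $\psi=\zeta$. The weights are unchanged, $u=0$, and $F=Tw\zeta$. The regression has no starting error, so $\delta_2$ can be replaced by zero. Averaging over the signs turns (4.2) into (4.3). ∎

## Appendix D. Proof of Theorem 4.5

**Proof sketch.** We check the condition on the pilot frequencies, show that the bounds in Theorem 4.3 vanish, and linearize the estimating equation.

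**Proof.** *Step 1: the pilot frequencies.* Let $n_0\ge\epsilon N$ be the pilot size. Call $r$ *good* if $\hat p_r\in[p_r/2,2p_r]$, or if $\hat p_r=0$ and $n_0p_r<64\log N$.

We use Chernoff's inequalities. If $n_0p_r\ge16\log N$, the pool count lies within a factor two of its mean, except with probability $2N^{-2}$. If $n_0p_r<16\log N$, the count is below $32\log N$, except with probability $N^{-2}$. So each pattern is good with probability at least $1-2N^{-2}$.

Replace $\hat p_r$ by $p_r$ for every pattern that is not good. When $\tilde b=0$, this changes the weights only if such a pattern occurs in the folds. The folds are independent of the pilot sample, so this has probability at most $2/N$, whatever the value of $M$. In case (iii), a union bound over the fixed graph suffices. We may therefore apply Theorem 4.3 conditionally on the pilot sample, with
$$
1+K_{r,n}\ge c\epsilon^3Np_r\quad\text{whenever }Np_r\ge64\epsilon^{-1}\log N.\tag{D.1}
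$$

*Step 2: the approximation errors.* In case (i), (D.1) applies to all $r$ if $\epsilon\to0$ slowly. By (2.5), $\delta_j\le C(\epsilon^3m_N)^{-\mu_j}$.

In case (ii), put $a=\min(\mu_j,1/2)$. Hölder's inequality and (2.5) give
$$
\sum_r\bar b_rp_r^{1-2a}\le\Big(\sum_r\bar b_rp_r\Big)^{1-2a}\Big(\sum_r\bar b_r\Big)^{2a}\le WM^{2a}.
$$
The pools not covered by (D.1) contribute at most $CM\log N/(\epsilon N)$ to $\Delta(\mu_j)^2$. Hence
$$
\delta_j^2\le C\epsilon^{-3}\{(M/N)^{2\mu_j}+M\log N/N\}.
$$
Condition (ii) forces $M\log N=o(\sqrt N)$, so the expression in braces tends to zero.

In case (iii), regress $I_r$ on $L^{[r]}$ among the pilot observations with $I_r+J_r=1$. The target of this regression is $O_r/(1+O_r)$. Nearest-neighbour regression is $L_2$-consistent for every distribution with a bounded response, if the number of neighbours diverges and is a vanishing fraction of the sample (Stone, 1977). Transforming and truncating gives $\tilde O_r\in[0,\bar O_r]$ with $\mathbb E\|\tilde O_r-O_r\|_r^2\to0$.

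Define $\tilde b$ from $\tilde O$ by (2.2). Then $|\tilde b_r-b_r|\le\bar b_r$ and
$$
\|\tilde b_r-b_r\|_r\le W\|\tilde O_r-O_r\|_r+\bar O_r^{1/2}\sum_{s\in\mathsf{Ch}(r)}\|\tilde b_s-b_s\|_s.
$$
By induction, Assumption 4.1.C holds with $v=0$, $\mu_1=0$ and a random $\beta$ satisfying $\mathbb E\beta^2\to0$. Thus $\delta_1\le C\beta$ and $\delta_2=O\{(\epsilon^3N)^{-\mu_2}\}$.

In all three cases, the right sides of (4.2) and (4.3) tend to zero in probability if $\epsilon\to0$ slowly enough. Since $3n/N\to1$,
$$
\hat{\mathbb P}\psi_{\theta_0}=\frac1N\sum_{i=1}^NF_{\theta_0}(Z_i)+o_p(N^{-1/2}).\tag{D.2}
$$
This last step uses the boundedness of $\mathbb E|F_{\theta_0}|^2$, which we verify next.

*Step 3: the Lindeberg condition.* At $\theta_0$ we have $F_{\theta_0}=wU-\sum_rJ_rb_ru_r$, and the absolute values of the coefficients sum to at most $2W$. The function $f_a(z)=(|z|^2-a)_+$ is convex, even and zero at the origin. Jensen's inequality gives
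$$
\mathbb Ef_a\Big(\frac{F_{\theta_0}}{2W}\Big)\le\frac1{2W}\mathbb E\Big\{wf_a(U)+\sum_rJ_rb_rf_a(u_r)\Big\}\le\mathbb Ef_a(U)\le\mathbb Ef_a(\psi_{\theta_0}).
$$
So $|F_{\theta_0}|^2$ is uniformly integrable.

*Step 4: linearization.* Let $\mathbb P^w$ be $\hat{\mathbb P}$ with the true weights. It is an unbiased average of independent terms. The functions $Tw(\psi_\theta-\psi_{\theta_0})$ with $|\theta-\theta_0|\le a$ form a Lipschitz class with envelope $WaH$. The bracketing maximal inequality for such classes (van der Vaart, 1998, Example 19.7 and Corollary 19.35) gives
$$
\mathbb E\sup_{|\theta-\theta_0|\le a}\big|(\mathbb P^w-\mathbb E)(\psi_\theta-\psi_{\theta_0})\big|=O(aN^{-1/2}).
$$
By (4.3) and Cauchy–Schwarz, $|(\hat{\mathbb P}-\mathbb P^w)(\psi_\theta-\psi_{\theta_0})|\le o_p(1)|\theta-\theta_0|$, uniformly in $\theta$.

These two bounds and (D.2) imply $\sup_\theta|\hat{\mathbb P}\psi_\theta-\mathbb E\psi_\theta|=o_p(1)$, so $\hat\theta_N$ is consistent. They also imply that every consistent $\tilde\theta$ satisfies
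$$
\hat{\mathbb P}\psi_{\tilde\theta}=\hat{\mathbb P}\psi_{\theta_0}+D_{\theta_0}(\tilde\theta-\theta_0)+o_p(N^{-1/2}+|\tilde\theta-\theta_0|).
$$
At $\tilde\theta=\theta_0-D_{\theta_0}^{-1}\hat{\mathbb P}\psi_{\theta_0}$, the right side is $o_p(N^{-1/2})$. The minimizer therefore has $\hat{\mathbb P}\psi_{\hat\theta_N}=o_p(N^{-1/2})$. Applying the display at $\hat\theta_N$ and using (D.2) proves (4.1). Step 3 and the Lindeberg theorem give the normal limit. ∎

## Appendix E. Proof of Theorem 4.6

**Proof sketch.** In each part we construct two priors that separate $\theta_0$ but give nearly the same distribution to the sample.

**Proof.** The variables are $X\in[0,1]$, $Y$, and $\lceil\log_2(k+1)\rceil$ fair coins that are independent of everything else. Choose $k$ distinct proper subsets of the coins. Pattern $s_j$ observes $X$, $Y$ and the $j$th subset. Pattern $r_j$ observes $X$ and the $j$th subset. The edges are $1_d\to s_j\to r_j$, for $j=1,\dots,k$.

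For $r_j$, use the normalized dyadic histogram basis in $X$. In all the laws below, $X$ is uniform given $R=s_j$. Given $R=1_d$, $X$ is uniform and $Y$ is an independent random sign. We take $\bar O_{r_j}=2$, so that $\bar w_{s_j}=3$.

*(a)* Let $K$ be the smallest power of two with $K^{2\mu+1}\ge N^2/k$, and put $\eta_i=\frac12(2K)^{-\mu_i}$ for $i=1,2$. Divide $[0,1]$ into $K$ equal intervals. Let $\chi_i$ equal $1$ and $-1$ on the two halves of the $i$th interval, and zero elsewhere.

Set $P(R=1_d)=1/3$ and $P(R=s_j)=P(R=r_j)=1/(3k)$. For signs $\sigma_{ji}$ and $\sigma'_{ji}$, define
$$
p(x\mid R=r_j)=1+\eta_1\sum_i\sigma_{ji}\chi_i(x),\qquad
g_j(x):=\mathbb E(Y\mid X=x,R=s_j)=\eta_2\sum_i\sigma'_{ji}\chi_i(x).
$$
The first function is $b_{r_j}$, and $u_{r_j}=g_j-\theta_0$. Histograms with at least $2K$ cells represent both exactly. Coarser histograms have errors at most $\eta_1$ and $\eta_2$. So these laws belong to $\mathcal P_k$, and $m_N=m$.

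Let $\Pi_0$ make all signs independent and fair. Let $\Pi_\pm$ make the $\sigma_{ji}$ independent and fair, with $\sigma'_{ji}=\pm\sigma_{ji}$. Under $\Pi_\pm$, we have $\theta_0=\pm\eta_1\eta_2/3$.

Condition on the pattern and the interval of every observation. Their distribution does not depend on the signs, and the cells $(j,i)$ are then independent. Suppose that a cell contains $n_1$ observations of $r_j$ and $n_2$ observations of $s_j$. Let $A$ and $A'$ be the posterior means of its two signs under $\Pi_0$. They are independent under $\Pi_0$. The likelihood ratio of the $\Pi_\pm$ mixture to the $\Pi_0$ mixture in this cell is $1\pm AA'$.

The mutual information between the first sign and its $n_1$ observations is at most $n_1\eta_1^2$. Pinsker's inequality gives $\mathbb EA^2\le2n_1\eta_1^2$. Likewise, $\mathbb EA'^2\le2n_2\eta_2^2$. The Kullback–Leibler divergence in the cell is at most its $\chi^2$ divergence, which is at most $4n_1n_2\eta_1^2\eta_2^2$.

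Since $\mathbb E(n_1n_2)\le N^2/(3kK)^2$, the total divergence is at most
$$
\frac{4N^2\eta_1^2\eta_2^2}{9kK}\le\frac1{36}.
$$
The mixtures under $\Pi_+$ and $\Pi_-$ are therefore within total variation distance $1/4$. Testing by the sign of an estimator shows that its error is at least $\eta_1\eta_2/3$, with probability at least $3/8$, under one of these laws. Finally, $\eta_1\eta_2\ge c(Nm)^{-\mu/(2\mu+1)}$.

For the assertion on efficiency, note that $\eta_1,\eta_2\to0$. Hence $F_{\theta_0}-F^\circ\to0$ uniformly over the constructed laws, where
$$
F^\circ=Y\big[\mathbf 1(R=1_d)+2\cdot\mathbf 1(R\in\{s_1,\dots,s_k\})\big].
$$
This known function has mean zero under all of them. If $\tilde\theta$ were efficient along every sequence, then $\tilde\theta-N^{-1}\sum_iF^\circ(Z_i)$ would estimate $\theta_0$ with error $o_p(N^{-1/2})$, uniformly over these laws. When $m=O(N^{1/(2\mu)})$, this contradicts the bound just proved.

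*(b)* Put $\ell=\lceil\log(8k)\rceil$ and $p=(2e^2N\ell)^{-1}$. Let $X$ be uniform and independent of $(R,Y)$. For $t_j\in[1,\ell^2]$ and signs $\sigma_j$, set
$$
P(R=r_j)=p,\qquad P(R=s_j)=pt_j,\qquad\mathbb E(Y\mid R=s_j)=\sigma_j/2.
$$
The remaining mass goes to $1_d$. If $k_0$ is large, then $kp(1+\ell^2)\le1/2$. The functions $b_{r_j}=1/t_j$ and $u_{r_j}$ are constant, so these laws belong to $\mathcal P_k$. The parameter is $\theta_0=\frac p2\sum_j\sigma_j(1+t_j)$.

Let $\mathsf T_\ell$ be the Chebyshev polynomial of degree $\ell$. By its extremal property, the uniform distance on $[1,\ell^2]$ from $1$ to the span of $t,\dots,t^\ell$ is
$$
\Big\{\mathsf T_\ell\Big(\frac{\ell^2+1}{\ell^2-1}\Big)\Big\}^{-1}\ge\Big(\frac{\ell-1}{\ell+1}\Big)^\ell\ge\frac19.
$$
By the Hahn–Banach theorem, there is a signed measure $\nu$ on $[1,\ell^2]$ of total variation one, with $\int d\nu\ge1/9$ and $\int t^i\,d\nu=0$ for $1\le i\le\ell$.

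Under $\Pi_\pm$, draw the $t_j$ independently from $|\nu|$, and put $\sigma_j=\pm(d\nu/d|\nu|)(t_j)$. Then $\pm\theta_0$ has mean at least $pk/18$ and variance at most $kp^2\ell^4$. For large $k_0$, it exceeds $pk/36$ with prior probability at least $7/8$.

Give the statistician extra information by attaching the label $j$ to a part of the complete cases of mass $p(\ell^2-t_j)$. Group $j$ consists of these cases and the patterns $r_j,s_j$. Its mass is $p(1+\ell^2)$, so the group counts have the same distribution under all the laws.

Given a count of at most $\ell$, the likelihood of group $j$ is proportional to a product of at most $\ell$ factors from
$$
1,\qquad \ell^2-t_j,\qquad t_j(1+\sigma_j/2),\qquad t_j(1-\sigma_j/2).
$$
It has the form $P_0(t_j)+\sigma_jP_1(t_j)$, with polynomials of degree at most $\ell$ and $P_1(0)=0$. Its means under the two priors are therefore equal. The total variation distance between the mixtures is at most the probability that some count exceeds $\ell$, which is at most
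$$
k\{eNp(1+\ell^2)/\ell\}^\ell\le ke^{-\ell}\le1/8.
$$
Test by the sign of the estimator. The probabilities of an error of at least $pk/36$ under the two priors sum to at least $1-1/8-2/8=5/8$. This proves (b).

*Complete-case weighting.* If $\mathcal T=\{1_d\}$, the patterns $s_j$ also need bases. Use histograms in $X$ crossed with the two values of $Y$. These satisfy Assumption 4.1.B with $\kappa=2$, and they span $u_{s_j}=Y-\theta_0$.

In (a), take $\bar O_{s_j}=2/k$, so that $\bar b_{s_j}=6/k$ and $\bar w_{1_d}=7$. The function $b_{s_j}=(1+Yg_j)(1+b_{r_j})/k$ is represented exactly with $2K$ cells. It is within $(\eta_1+3\eta_2)/k$ of $2/k$. So Assumption 4.1.C holds if $\mu_1\le\mu_2$.

In (b), take $\bar O_{s_j}=3p\ell^2$. Then $\bar w_{1_d}\le11/2$, and $b_{s_j}$ depends only on $Y$. ∎

## Appendix F. Related lemmas

We use the notation of Appendix C and the hypotheses of Theorem 4.3. Put $\gamma=\{1-1/(2W)\}^{1/2}$.

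**Lemma F.1.** *For all $\omega\in\mathcal W$ and all families $x,y$:*

*(a) $\sum_rJ_r\omega_r\le2W$ and $|\mathbb E(y_RSx)|\le\gamma\|x\|_{1/\omega}\|y\|_\omega$.*

*(b) $\mathbb E\sum_r\omega_ra_r^u(Z;y)^2\le4\|y\|_\omega^2$ and $\mathbb E\inf_{\omega'\in\mathcal W}\sum_ra_r^b(Z;x)^2/\omega'_r\le C\|x\|_{1/\omega}^2$.*

*(c) $\mathbb E(\sum_ry_r\xi_r^b)^2\le C\|y\|_\omega^2$ and $\mathbb E(\sum_rx_r\xi_r^u)^2\le C\|x\|_{1/\omega}^2$.*

**Proof.** Put $\Omega=\sum_rJ_r\omega_r$. Then $\Omega\le2\bar w_R-1\le2\gamma^2\bar w_R$. Since $\mathbb E(I_ry_r^2)\le\bar O_r\|y_r\|_r^2$ and $2\bar O_r\bar w_r\le\omega_r$, we obtain
$$
\mathbb E(\Omega y_R^2)\le\gamma^2\|y\|_\omega^2,\qquad\mathbb Ey_R^2\le\|y\|_\omega^2.
$$
Also, $(Sx)^2\le\Omega\sum_rJ_rx_r^2/\omega_r$. Cauchy–Schwarz now gives (a). The first part of (b) follows from $(y_r-y_R)^2\le2y_r^2+2y_R^2$.

For the second part of (b), write $\omega=2\bar b+\pi$. If $R\in\mathcal T$, take $\omega'=\omega$. Otherwise, obtain $\omega'$ by replacing $\pi$ with the average of $\pi$ and the point mass at $R$. Then $\omega'\ge\omega/2$ and $\omega'_R\ge1/2$. Since $I_rJ_r=0$, in both cases
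$$
\sum_r\frac{a_r^b(Z;x)^2}{\omega'_r}\le2\sum_r\frac{J_rx_r^2}{\omega_r}+2(Sx)^2\le(2+4W)\sum_r\frac{J_rx_r^2}{\omega_r}.
$$

For (c), note that $\sum_ry_r\xi_r^b=y_R-\sum_rb_ra_r^u(Z;y)$ and $b_r\le\omega_r$. Cauchy–Schwarz and (b) give the first bound. The second follows from $(\sum_rx_r\xi_r^u)^2\le\Omega\sum_rx_r^2(\xi_r^u)^2/\omega_r$ and the conditional variance bound in Assumption 4.1.D. ∎

The next two lemmas treat both recursions at once, using this dictionary.

| Recursion | Error $x_t$ | $\xi$ | $a$ | $a^*$ | $\Lambda$ | $(\mu_*,\delta)$ |
|---|---|---|---|---|---|---|
| (3.1) | $\hat b_t-b$ | $\xi^b$ | $a^b$ | $a^u$ | $\{1/\omega:\omega\in\mathcal W\}$ | $(\mu_1,\delta_1)$ |
| (3.2) | $\hat u_t-u$ | $\xi^u$ | $a^u$ | $a^b$ | $\mathcal W$ | $(\mu_2,\delta_2)$ |

Write $\Gamma_t[c]$ for the family $(\Gamma_{r,t}(\cdot,L_t^{[r]})c_r)_r$. Both recursions read
$$
x_t=x_{t-1}+\epsilon^2\,\Gamma_t[\xi(Z_t)-a(Z_t;x_{t-1})].
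$$
Define the operator $\mathsf A$ by $\langle\mathsf Ax,g\rangle=\mathbb E\sum_rg_ra_r(Z;x)$. By (C.1) and Lemma F.1(a), $\|x-\mathsf Ax\|_\lambda\le\gamma\|x\|_\lambda$ for every $\lambda\in\Lambda$.

Put $\mathcal V_t=\prod_r\mathcal V_r(K_{r,t})$. This space is zero unless $\tau_t\ge1$, which requires $t\ge\epsilon^{-3}$. On $\mathcal V_r(K_{r,t})$, let $(\cdot,\cdot)_{r,t}$ be $K_{r,t}$ times the Euclidean inner product of the coefficient vectors, with norm $|\cdot|_{r,t}$. Its reproducing kernel is $\Gamma_{r,t}$, and $\Gamma_{r,t}(l,l)\le\kappa$.

If $K_{r,t}\ge1$, then $\tau_tp_r/4\le K_{r,t}\le2\tau_tp_r$. Assumption 4.1.B therefore gives, for $v\in\mathcal V_r(K_{r,t})$,
$$
\frac{\tau_t}{4\kappa}\|v\|_r^2\le|v|_{r,t}^2\le2\kappa\tau_t\|v\|_r^2,\tag{F.1}
$$
$$
\sup v^2\le2\kappa^2\tau_t\|v\|_r^2,\qquad\|\Gamma_{r,t}(\cdot,l)\|_r^2\le4\kappa^2/\tau_t.\tag{F.2}
$$

Put $z_{s,t}=(s+1)/(t+1)$. Since $1+K_{r,t}\ge(1+\tau_t\hat p_r)/2$, we have $1+K_{r,n}\le8z_{t,n}^{-1}(1+K_{r,t})$. By Assumption 4.1.C or D, there are residuals $\rho_t\in x_0+\mathcal V_t$, which change only when $t$ is a power of two, such that
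$$
\|\rho_t\|_\lambda\le C\delta\,z_{t,n}^{-\mu_*}\qquad(\lambda\in\Lambda,\ 0\le t\le n).\tag{F.3}
$$
Here $\rho_0=\rho_1=x_0$. For recursion (3.1), we also have $|\rho_{t,r}|\le B\bar b_r$.

Finally, for fixed $x$, let $\mathsf G_tx=\mathbb E\,\Gamma_t[a(Z_t;x)]$. Put $\mathsf E_t=\mathrm{Id}-\epsilon^2\mathsf G_t$ and $\mathsf E_{t,s}=\mathsf E_t\cdots\mathsf E_{s+1}$, with $\mathsf E_{t,t}=\mathrm{Id}$.

**Lemma F.2.** *There is $c>0$ such that the following hold for small $\epsilon$, with $\alpha=c/\epsilon$. For all $\lambda\in\Lambda$, all families $x$, all $s\le t$ and all $v\in\mathcal V_{s+1}$,*
$$
\|\mathsf G_tx\|_\lambda\le\frac{8\kappa}{\tau_t}\|x\|_\lambda,\qquad\|\mathsf E_{t,s}v\|_\lambda\le Cz_{s,t}^\alpha\|v\|_\lambda.\tag{F.4}
$$
*Moreover,*
$$
\sum_{\epsilon^{-3}\le s\le t}\frac{z_{s,t}^{\alpha/2}}{\epsilon s}\le C.\tag{F.5}
$$

**Proof.** Write $(v,v')=\sum_r\lambda_r(v_r,v'_r)_{r,t}$, with norm $|\cdot|$. By the reproducing property, for $v\in\mathcal V_t$,
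$$
(\mathsf G_tx,v)=\sum_r\lambda_r\,\mathbb E\{J_r(\mathsf Ax)_rv_r\}.
$$
Take $v=\mathsf G_tx$ and use (F.1). This gives $|\mathsf G_tx|^2\le16\kappa\tau_t^{-1}\|x\|_\lambda^2$, and hence the first bound in (F.4). Taking $x=v$ gives $(\mathsf G_tv,v)\ge(1-\gamma)\|v\|_\lambda^2$.

If $\mathcal V_t\ne\{0\}$, then $\tau_t\ge1$. For $16\kappa\epsilon^2\le1-\gamma$, it follows that
$$
|\mathsf E_tv|^2\le|v|^2-(1-\gamma)\epsilon^2\|v\|_\lambda^2\le\exp\{-c_1/(\epsilon t)\}|v|^2,\qquad c_1=\frac{1-\gamma}{2\kappa}.
$$

The space and the inner product are constant on each dyadic block of times. At most $2+\log_2(1/z_{s,t})$ blocks meet $\{s+1,\dots,t\}$. By (F.1), passing between the two squared norms costs a factor $8\kappa^2$ in each block. The spaces are nested, and $\sum_{i=s+1}^t1/i\ge\log(1/z_{s,t})$. Therefore
$$
\|\mathsf E_{t,s}v\|_\lambda^2\le(8\kappa^2)^2\,z_{s,t}^{\,c_1/\epsilon-\log_2(8\kappa^2)}\|v\|_\lambda^2.
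$$
This proves (F.4) with $c=c_1/4$. For $\alpha\ge2$, comparison with an integral bounds the sum in (F.5) by $2\epsilon^{-1}(2/\alpha+\epsilon^3)\le C$. ∎

From now on, $\epsilon$ is small enough that $\alpha\ge2+2\mu_*$.

**Lemma F.3.** *For small $\epsilon$, we can write $x_n=x^{(0)}+x^{(1)}$, with $x^{(0)}\in x_0+\mathcal V_n$ and $x^{(1)}\in\mathcal V_n$, such that the following hold.*

*(a) If $Q$ is a nonnegative quadratic form with $Q(g)\le\|g\|_\lambda^2$ for all $g$ and all $\lambda\in\Lambda$, then $\mathbb EQ(x^{(0)})\le C\delta^2$. For recursion (3.2), we also have $\mathbb E\|x^{(0)}\|_\omega^2\le C\delta_2^2$ for each $\omega\in\mathcal W$.*

*(b) For all families $h$, all $\lambda\in\Lambda$, all numbers $c_r$ and all points $l_r$,*
$$
\mathbb E\langle x^{(1)},h\rangle^2\le\frac C{\epsilon n}\|h\|_{1/\lambda}^2,\tag{F.6}
$$
$$
\mathbb E\Big\{\sum_rc_rx_r^{(1)}(l_r)\Big\}^2\le C\epsilon^2\sum_r\frac{c_r^2}{\lambda_r}.\tag{F.7}
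$$

**Proof.** Let $x_t^{(0)}$ follow the recursion from $x_0$ with $\xi$ removed. Let $x_t^{(1)}$ follow the full recursion from zero. By linearity, their sum is $x_t$.

*(a)* The mean of $x_t^{(0)}$ is $\bar x_t=\mathsf E_{t,0}x_0$. Since
$$
\bar x_t-\rho_t=\mathsf E_t(\bar x_{t-1}-\rho_t)-\epsilon^2\mathsf G_t\rho_t,
$$
iteration gives
$$
\bar x_t-\rho_t=\sum_{s=1}^t\mathsf E_{t,s-1}(\rho_{s-1}-\rho_s)-\epsilon^2\sum_{s=1}^t\mathsf E_{t,s}\mathsf G_s\rho_s.
$$
Both $\rho_{s-1}-\rho_s$ and $\mathsf G_s\rho_s$ belong to $\mathcal V_s$, so (F.3) and (F.4) apply. The first sum has nonzero terms only at powers of two and is bounded by a geometric series. The second is bounded by (F.5), because $\epsilon^2/\tau_s\le2/(\epsilon s)$. Thus
$$
\|\bar x_t\|_\lambda\le C\delta\,z_{t,n}^{-\mu_*}\qquad(\lambda\in\Lambda).
$$

Next, $x_t^{(0)}-\bar x_t=\sum_{s\le t}\mathsf E_{t,s}\zeta_s$, where $\zeta_s$ is $-\epsilon^2\Gamma_s[a(Z_s;x_{s-1}^{(0)})]$ minus its conditional mean given the past. These martingale differences are orthogonal. Hence
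$$
\mathbb EQ(x_t^{(0)})\le Q(\bar x_t)+\sum_{s\le t}\mathbb EQ_{t,s}(x_{s-1}^{(0)}),\qquad Q_{t,s}(g)=\epsilon^4\,\mathbb EQ\big(\mathsf E_{t,s}\Gamma_s[a(Z_s;g)]\big).
$$
The form $Q$ is dominated by every squared norm in the family, so we may choose the norm after seeing $Z_s$. By (F.2), (F.4) and Lemma F.1(b), for every $\lambda\in\Lambda$,
$$
Q_{t,s}(g)\le\frac{C\epsilon^4z_{s,t}^{2\alpha}}{\tau_s}\,\mathbb E\inf_{\lambda'\in\Lambda}\sum_r\lambda'_ra_r(Z;g)^2\le C\epsilon^2\,\frac{z_{s,t}^{2\alpha}}{\epsilon s}\,\|g\|_\lambda^2.
$$
So $Q_{t,s}$ is a small multiple of another form of the kind allowed in (a).

Let $X_t$ be the supremum of $\mathbb EQ(x_t^{(0)})$ over all such forms. We have shown that
$$
X_t\le C_1\delta^2z_{t,n}^{-2\mu_*}+C\epsilon^2\sum_{\epsilon^{-3}\le s\le t}\frac{z_{s,t}^{2\alpha}}{\epsilon s}X_{s-1}.
$$
By (F.5) and induction, $X_t\le2C_1\delta^2z_{t,n}^{-2\mu_*}$ when $\epsilon$ is small. Taking $t=n$ proves the first claim.

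For recursion (3.2), the relevant bound in Lemma F.1(b) needs no change of $\omega$. The argument therefore also applies with $\Lambda=\{\omega\}$ and $Q=\|\cdot\|_\omega^2$, which proves the second claim.

*(b)* Let $Y_t$ be the smallest number such that $\mathbb E\langle x_t^{(1)},h\rangle^2\le Y_t\|h\|_{1/\lambda}^2$ for all $h$ and all $\lambda\in\Lambda$. By (F.2), evaluation at a point is represented on $\mathcal V_r(K_{r,s})$ by a function whose squared $\|\cdot\|_r$-norm is at most $2\kappa^2\tau_s$. For $s\ge\max(t,1)$, it follows that
$$
\mathbb E\Big\{\sum_rc_rx_{r,t}^{(1)}(l_r)\Big\}^2\le2\kappa^2\tau_sY_t\inf_{\lambda\in\Lambda}\sum_r\frac{c_r^2}{\lambda_r}.\tag{F.8}
$$

By (2.3), $\Gamma_s[\xi(Z_s)]$ has mean zero. Hence $x_t^{(1)}=\sum_{s\le t}\mathsf E_{t,s}\zeta_s$, where now $\zeta_s$ is $\epsilon^2\Gamma_s[\xi(Z_s)-a(Z_s;x_{s-1}^{(1)})]$ minus its conditional mean.

Fix $h,s,t$. Let $g\in\mathcal V_s$ be the family satisfying
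$$
\langle\mathsf E_{t,s}v,h\rangle=\sum_r(v_r,g_r)_{r,s}\qquad(v\in\mathcal V_s).
$$
Take $v_r=g_r/\lambda_r$ and use (F.1) and (F.4). This gives $\|g\|_{1/\lambda}\le C\tau_s^{-1}z_{s,t}^\alpha\|h\|_{1/\lambda}$.

By the reproducing property and (C.1), $\langle\mathsf E_{t,s}\zeta_s,h\rangle$ is the conditionally centred version of
$$
\epsilon^2\Big\{\sum_rg_r\xi_r-\sum_rx_{r,s-1}^{(1)}\,a_r^*(Z_s;g)\Big\},
$$
with all functions evaluated at $Z_s$. By Lemma F.1(c), the first sum has second moment at most $C\|g\|_{1/\lambda}^2$. For the second sum, condition on $Z_s$, apply (F.8), and then use Lemma F.1(b). Its second moment is at most $C\tau_sY_{s-1}\|g\|_{1/\lambda}^2$.

Summing over $s$ and using (F.5) gives
$$
Y_t\le C\sum_{\epsilon^{-3}\le s\le t}\frac{z_{s,t}^{2\alpha}}{(\epsilon s)^2}(1+\tau_sY_{s-1})\le\frac{C_2}{\epsilon(t+1)}\max_{s\le t}(1+\tau_sY_{s-1}).
$$
We have $Y_0=0$ and $\tau_s\le\epsilon^3s$. If $2C_2\epsilon^2\le1$, induction gives $Y_t\le2C_2/\{\epsilon(t+1)\}$. This proves (F.6), and (F.7) follows from (F.8). ∎
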